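# FROM TAIL SUMS TO SIGNED MEMORY: A SHORT PROOF OF THE SMOOTHING–CANCELLATION LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that monitors a language model's reasoning can combine the latest verifier score with earlier ones. For a binary Markov state in geometrically correlated noise, Anonymous (2026) proved two laws for the best linear combination. Its historical weights all have the sign of state persistence minus noise persistence, and their total size, when nonzero, strictly falls as observations improve. We give a shorter, self-contained proof of the full theorem. Differencing the normal equations expresses each historical weight as a positive combination of the weights at larger lags, which gives the signs. A summation by parts then compares any two observation qualities. Finite windows and infinite history are treated together, with no Riccati recursion, Gaussian surrogate, or limit over window lengths. The same argument yields the sharp condition on innovation variances.

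## 1 Introduction

When a language model writes a solution step by step, a verifier can score each step as it appears. Earlier scores are informative because the state of the reasoning persists. They can also mislead because the verifier's errors persist. A linear detector must weigh these two effects.

Anonymous (2026, Theorem 1) resolves this trade-off for a stationary binary chain with persistence $\nu$ and noise with persistence $\alpha$. Every historical weight of the optimal kernel has the sign of $\nu-\alpha$. For $\alpha\ne\nu$, the normalized total weight strictly decreases with observation quality, between explicit limits.

Two features make this hard to prove. Class weighting makes the covariance depend on the lag, so the stationary Wiener formula does not apply. Also, a single weight can grow while the total shrinks, so the weights cannot be compared one at a time.

We prove the theorem directly from the normal equations, using two discounted tail sums of the kernel.

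1. **Signs from one linear identity.** The optimal kernel satisfies a backward recursion with nonnegative coefficients. The sign law follows by induction, and summability follows from the sign law.
2. **Monotonicity from signs.** The difference of two optimal kernels has one sign after multiplication by the noise correlation matrix. This is enough to order their total weights.
3. **The innovation criterion.** The proof covers every bounded positive profile with $q_{j+1}\ge\alpha\nu q_j$, and the recursion shows that this inequality is necessary.

## 2 Related Work

**Signed memory.** The model, both theorems below, and the inequality $q_{j+1}\ge\alpha\nu q_j$ are due to Anonymous (2026). Appendix A of that paper is the only earlier proof of the main theorem that we know. It minimizes an auxiliary energy and recovers the kernel through a Gaussian likelihood. Signs and monotonicity come from bounding and differentiating a nonlinear recursion for consecutive ratios of the minimizer. Infinite history is reached by compactness, after which strictness is proved again. Our vector $x$ in Appendix A.3 equals that minimizer, and our recursion (10) is a linear counterpart of that paper's equations (39) and (44). Written in tail sums, the relation involves only the kernel, so no ratio needs to be estimated.

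**Linear estimation.** The inverse-covariance direction is due to Fisher (1936). Differencing is a classical treatment of autoregressive measurement noise (Bryson & Henrikson, 1968). Discounted tail sums of filter weights are the states of the dual control problem in the sense of Kalman (1960). Dette et al. (2016) compute explicit optimal weights for purely autoregressive errors, which corresponds to our weak-signal endpoint.

**Maximum principles.** Testing an equation against the negative part of its solution is the standard proof of the weak maximum principle (Gilbarg & Trudinger, 2001, Section 8.1). Its matrix analogue is the nonnegativity of inverses of M-matrices (Berman & Plemmons, 1994, Chapter 6). We borrow this device in Appendix A.5 and carry it out in full.

## 3 Model and Objective

**State and observations.** The state $z_t\in\{0,1\}$ is a stationary Markov chain with

$$P=\begin{pmatrix}1-\lambda&\lambda\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad \lambda,\varepsilon>0,\qquad \nu=1-\lambda-\varepsilon\in(0,1).\tag{1}$$

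Put $S_t=2z_t-1$. For an observation quality $D>0$ and $0\le\alpha<1$, the scores satisfy

$$X_t=DS_t+\xi_t,\qquad \mathbb E[\xi_t\mid z_{\mathbb Z}]=0,\qquad \mathbb E[\xi_t\xi_s\mid z_{\mathbb Z}]=2D\alpha^{|t-s|}.\tag{2}$$

We use the conventions $0^0=1$ and $\operatorname{sign}0=0$.

**Objective and memory.** Fix a window $1\le L\le\infty$ and a class weight $w\in[0,1]$. Lags are the integers $0\le j\le L$. A kernel is an absolutely summable real sequence $a$ indexed by lags, and its score is $h_t=\sum_ja_jX_{t-j}$. We maximize

$$\mathrm{SNR}_w(a)=\frac{\mathbb E[h_t\mid z_t=1]-\mathbb E[h_t\mid z_t=0]}{\sqrt{w\operatorname{Var}(h_t\mid z_t=1)+(1-w)\operatorname{Var}(h_t\mid z_t=0)}}\tag{3}$$

over kernels with positive numerator. Only $D$ varies.

## 4 Optimal Discriminative Memory

### 4.1 The weighted covariance

Write $\theta=D/2$ and $\sigma=1-\alpha^2$, and define

$$g_j=\nu^j,\qquad T_{jk}=\alpha^{|j-k|},\qquad K_{jk}=\sum_{i=1}^{\min(j,k)}q_i\,\nu^{j-i}\nu^{k-i},\qquad N=T+\theta K.\tag{4}$$

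The innovation variances of the chain are

$$q_j=(1-w,\;w)\,P^{j-1}f,\qquad f=(f_0,f_1)^{\top}=\big(4\lambda(1-\lambda),\;4\varepsilon(1-\varepsilon)\big)^{\top}.\tag{5}$$

Appendix A.1 shows that

$$\mathrm{SNR}_w(a)=\sqrt{2D}\,\frac{\langle a,g\rangle}{\sqrt{\langle a,Na\rangle}},\tag{6}$$

and that the $q_j$ are positive, bounded, and satisfy

$$q_{j+1}\ge\alpha\nu q_j\qquad(1\le j<L).\tag{7}$$

The proof uses nothing else about the chain.

### 4.2 Signs and total history

**Theorem 1** (Signed memory; Anonymous, 2026, Theorems 1 and 4)**.** *Assume (1) and (2), and fix $w\in[0,1]$ and $1\le L\le\infty$. The objective (3) has a maximizer $a$, unique up to positive scale, and $a_0>0$. Put $\kappa=a/a_0$ and $H_{\rm abs}(D)=\sum_{j\ge0}|\kappa_j|$. Then*

$$\operatorname{sign}\kappa_j=\operatorname{sign}(\nu-\alpha)\qquad\text{at every lag } j\ge1.$$

*In particular, history is unused when $\alpha=\nu$. If $\alpha\ne\nu$, then $H_{\rm abs}$ is strictly decreasing in $D$, with $H_{\rm abs}(\infty)=1$ and*

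$$H_{\rm abs}(0+)=\begin{cases}1+\dfrac{|\nu-\alpha|}{1-\nu},&L=\infty,\\[2ex] 1+|\nu-\alpha|\left(\dfrac{1-\nu^{L-1}}{1-\nu}+\dfrac{\nu^{L-1}}{1-\alpha\nu}\right),&L<\infty.\end{cases}\tag{8}$$

**Proof mechanism.** Discount the tail of the kernel once at each persistence:

$$u_j=\sum_{k\ge j}\nu^{k-j}a_k,\qquad v_j=\sum_{k\ge j}\alpha^{k-j}a_k.\tag{9}$$

For $1\le j<L$, three consecutive rows of $Na=g$ combine to give

$$(\nu\sigma+\alpha\theta q_j)\,a_j=\sigma(1-\alpha\nu)\,v_{j+1}+\theta\,(q_{j+1}-\alpha\nu q_j)\,u_{j+1}.\tag{10}$$

By (7), each historical weight inherits the sign of the weights behind it. For normalized optima $\kappa,\kappa'$ at two qualities, this sign law and a summation by parts show that $T(\kappa-\kappa')$ has one sign. The difference of their total weights is a positive combination of the entries of this vector. Appendix A gives the complete proof.

### 4.3 Which innovation profiles obey the law?

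The coefficient of $u_{j+1}$ in (10) identifies the exact range of the sign law.

**Theorem 2** (Innovation criterion; cf. Anonymous, 2026, Theorem 2)**.** *In (4), let $(q_j)$ be any bounded positive sequence independent of $D$, and let $\alpha\ne\nu$. All historical entries of $N^{-1}g$ have the sign of $\nu-\alpha$ for every $D>0$ if and only if (7) holds. In that case, all conclusions of Theorem 1 hold for the objective (6).*

The original statement also assumes $\inf_jq_j>0$. The proof in Appendix B does not need this.

## 5 Discussion and Conclusion

The sign law drives the rest of the theorem. It prevents cancellation among the historical terms in a row of the normal equations, which gives summability and the strong-signal limit. It also supplies the positive right-hand side needed to compare two observation qualities. That comparison controls the smoothed difference $T(\kappa-\kappa')$, which explains how total history can shrink while an individual weight grows.

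## A Proof of the signed memory law

### A.1 Conditional moments

A stationary two-state chain is reversible, so $z_t,z_{t-1},\dots$ is Markov with matrix $P$. Hence

$$S_{t-j}=\nu S_{t-j+1}+\lambda-\varepsilon+\eta_j,$$

where, given $z_t,\dots,z_{t-j+1}$, the variable $\eta_j$ has mean zero and variance $f_{z_{t-j+1}}$. Within each class of $z_t$, the $\eta_j$ are therefore centered and orthogonal. Their class-weighted variances are the $q_j$ of (5). Iterating gives

$$S_{t-j}=\nu^jS_t+\text{constant}+\sum_{i=1}^j\nu^{j-i}\eta_i,$$

so the states have mean gap $2g$ and weighted covariance $K$.

By (2), within each class the residuals are centered, uncorrelated with the states, and have covariance $2DT$. The score thus has mean gap $2D\langle a,g\rangle$ and weighted variance $2D\langle a,Na\rangle$. This proves (6).

Each $q_j$ is an average of $f_0,f_1>0$. Since $P-\nu I$ has nonnegative entries, $q_{j+1}\ge\nu q_j$, which implies (7).

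### A.2 Tail sums

We work in $\ell^2$ over the lags and allow any $\theta\ge0$. For $a\in\ell^2$, the tail sums $u=u(a)$ and $v=v(a)$ of (9) are convolutions with geometric sequences, so they lie in $\ell^2$. With $u_{L+1}=v_{L+1}=0$ for finite $L$,

$$a_j=u_j-\nu u_{j+1}=v_j-\alpha v_{j+1}.\tag{11}$$

Differencing consecutive rows in (4) gives, for $j\ge1$,

$$\begin{aligned}(Ta)_0&=v_0,&\qquad (Ta)_j-\alpha(Ta)_{j-1}&=\sigma v_j,\\ (Ka)_0&=0,& (Ka)_j-\nu(Ka)_{j-1}&=q_ju_j.\end{aligned}\tag{12}$$

The symmetric matrices $T$ and $K$ are bounded on $\ell^2$, since their entries decay geometrically away from the diagonal. By (11), (12), and summation by parts,

$$\langle a,Ka\rangle=\sum_{j\ge1}q_ju_j^2\ge0,\qquad \langle a,Ta\rangle=v_0^2+\sigma\sum_{j\ge1}v_j^2\ge\frac\sigma4\|a\|^2.$$

So $N$ is positive definite with a bounded inverse. From now on, $a=N^{-1}g$. By Cauchy–Schwarz in the inner product $\langle\cdot,N\cdot\rangle$, the maximizers of (6) over $\ell^2\setminus\{0\}$ are exactly the positive multiples of $a$.

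### A.3 Signs of the historical coefficients

Let $x=Ta=g-\theta Ka$. By (12), $x_0=v_0=1$ and

$$x_j-\alpha x_{j-1}=\sigma v_j,\qquad \nu x_{j-1}-x_j=\theta q_ju_j\qquad(j\ge1).\tag{13}$$

Adding the two equations at $j=1$ gives

$$\sigma v_1+\theta q_1u_1=\nu-\alpha.\tag{14}$$

For $1\le j<L$, compute $(\nu-\alpha)x_j$ from (13) at index $j$ and again at index $j+1$:

$$\nu\sigma v_j+\alpha\theta q_ju_j=(\nu-\alpha)x_j=\sigma v_{j+1}+\theta q_{j+1}u_{j+1}.$$

Substituting $v_j=a_j+\alpha v_{j+1}$ and $u_j=a_j+\nu u_{j+1}$ gives (10).

Call a lag $j\ge1$ *aligned* if $\operatorname{sign}u_j=\operatorname{sign}v_j$. In (10), the coefficients of $a_j$ and $v_{j+1}$ are positive, and that of $u_{j+1}$ is nonnegative by (7). So if $j+1$ is aligned, then $a_j$ has the common sign of $u_{j+1}$ and $v_{j+1}$. By (11), so do $u_j$ and $v_j$. Alignment therefore propagates down to lag 1 with its sign unchanged.

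If $L$ is finite, it is aligned because $u_L=v_L=a_L$. If $L=\infty$, every unaligned lag satisfies

$$0<|u_j|+|v_j|=|u_j-v_j|=|\nu u_{j+1}-\alpha v_{j+1}|\le|u_{j+1}|+|v_{j+1}|.$$

Since $u_j,v_j\to0$, this cannot hold for all large $j$, so there are arbitrarily large aligned lags.

In both cases, all $a_j,u_j,v_j$ with $j\ge1$ share one sign. By (14), it is $\operatorname{sign}(\nu-\alpha)$. This includes the case $\alpha=\nu$.

### A.4 Normalization and summability

The two terms on the left of (14) cannot have opposite signs, so $\sigma v_1\le\max(\nu-\alpha,0)<1-\alpha\le\sigma$. Thus $v_1<1$, and

$$a_0=1-\alpha v_1\ge1-\alpha>0.$$

For $\kappa=a/a_0$, row $j\ge1$ of $Na=g$ reads $\sum_{k\ge1}N_{jk}\kappa_k=\nu^j/a_0-\alpha^j$. No terms on the left cancel, because $N_{jk}\ge0$ and the $\kappa_k$ share a sign. Keeping only the diagonal term, for which $N_{jj}\ge1+\theta q_j$, gives

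$$|\kappa_j|\le\frac{\nu^j/(1-\alpha)+\alpha^j}{1+\theta q_j}.\tag{15}$$

Hence $a$ is absolutely summable. By Appendix A.2, it is the unique optimal kernel up to positive scale.

### A.5 Strict monotonicity

Suppose $s=\operatorname{sign}(\nu-\alpha)\ne0$, and let $\kappa,\kappa'$ be the normalized optima at $\theta<\theta'$. Put

$$b=s(\kappa-\kappa'),\qquad c=s(\theta'\kappa'-\theta\kappa),\qquad d=Tb.$$

By the sign law, $H_{\rm abs}(2\theta)-H_{\rm abs}(2\theta')=\sum_jb_j$, and

$$\theta b_j+c_j=(\theta'-\theta)|\kappa'_j|>0\qquad(j\ge1).\tag{16}$$

Both $(T+\theta K)\kappa$ and $(T+\theta'K)\kappa'$ are multiples of $g$, so $d-Kc$ is a multiple of $g$. Therefore (12) gives

$$\sigma v_j(b)=d_j-\alpha d_{j-1},\qquad q_ju_j(c)=d_j-\nu d_{j-1}\qquad(j\ge1).\tag{17}$$

Also $d_0=\alpha d_1$, because $b_0=0$ and $T_{0k}=\alpha T_{1k}$ for $k\ge1$.

Let $m_j=\min(d_j,0)$, so that $m\in\ell^2$. Summation by parts with (11) and (17) yields

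$$\sum_{j\ge1}m_jb_j=m_1d_1+\sum_{j\ge2}\frac{(m_j-\alpha m_{j-1})(d_j-\alpha d_{j-1})}{\sigma},$$

$$\sum_{j\ge1}m_jc_j=\frac{1-\alpha\nu}{q_1}\,m_1d_1+\sum_{j\ge2}\frac{(m_j-\nu m_{j-1})(d_j-\nu d_{j-1})}{q_j}.$$

Every term on the right is nonnegative, because $y\mapsto\min(y,0)$ is nondecreasing and commutes with multiplication by nonnegative constants. Thus $\sum_{j\ge1}m_j(\theta b_j+c_j)\ge0$. Since $m_j\le0$, (16) forces $m_j=0$ for all $j\ge1$. Together with $d_0=\alpha d_1$, this gives $d\ge0$.

Moreover $d\ne0$. Otherwise (17) and (11) would give $b_1=c_1=0$, contrary to (16).

Summing the geometric series in column $k$ of $T$ gives $1+\alpha=(1-\alpha)\sum_jT_{jk}+\alpha T_{0k}+\alpha T_{Lk}$. Multiplying by $b_k$ and summing over $k$, we obtain

$$(1+\alpha)\sum_kb_k=(1-\alpha)\sum_jd_j+\alpha d_0+\alpha d_L>0.$$

In both identities the last term is omitted when $L=\infty$. This proves strict monotonicity.

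### A.6 Limits

The bound (15) supplies a summable majorant independent of $\theta$, so limits of $H_{\rm abs}$ can be taken term by term. It immediately gives $H_{\rm abs}(\infty)=1$.

The inverse $N^{-1}$ is continuous at $\theta=0$, so $H_{\rm abs}(0+)$ is the value at $\theta=0$. There $x=g$, and (13) gives $\sigma v_j=(\nu-\alpha)\nu^{j-1}$ at every lag $j\ge1$. By (11), $a_0=(1-\alpha\nu)/\sigma$ and

$$\kappa_j=(\nu-\alpha)\nu^{j-1}\quad(1\le j<L),\qquad \kappa_L=\frac{(\nu-\alpha)\nu^{L-1}}{1-\alpha\nu}\quad(L<\infty).$$

Summing absolute values gives (8) and completes the proof of Theorem 1. ∎

## B Proof of the innovation criterion

**Sufficiency.** Appendices A.2–A.6 use only that the $q_j$ are positive, bounded, and satisfy (7).

**Necessity.** Appendix A.2 and the identities (10), (13), and (14) do not use (7). Suppose the sign law holds for every $\theta>0$. Then Appendix A.4 applies, and (15) shows that $\kappa\to(1,0,0,\dots)$ in $\ell^1$ as $\theta\to\infty$. Since $v_0(a)=1$, the vector $a=\kappa/v_0(\kappa)$ has the same limit.

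Fix $1\le j<L$. Then $v_{j+1}\to0$, and (13) gives

$$\theta q_{j+1}u_{j+1}=\nu x_j-x_{j+1}\longrightarrow(\nu-\alpha)\alpha^j.$$

Divide (10) by $\nu-\alpha$. The left side is positive, and the right side tends to $\alpha^j(1-\alpha\nu q_j/q_{j+1})$. This proves (7) when $\alpha>0$. When $\alpha=0$, (7) holds automatically. ∎
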